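\documentclass[num,preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\dom}{\mathop{\bf dom}}
\newcommand{\rint}{\mathop{\bf ri}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ft}{\mathcal{F}_t}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{Sharp convergence rates for StochaLM on every connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
StochaLM, a token-based method due to Almeida and Xavier, is dual block coordinate ascent driven by a Markov chain. Its authors proved almost sure convergence, with no rate, for complete graphs and strongly convex local costs. We remove both restrictions and determine how the speed of the method depends on the network. Our main result concerns reversible chains and a quadratic regularizer, a form into which every instance can be put. It bounds the error of the last iterate with no smoothness and no constraint qualification. If a dual solution exists, the dual iterates converge and the mean squared error is $O(1/t)$. The network enters this bound through a hitting time and an electrical energy, and the energy term is optimal up to an absolute constant for every reversible chain. For smooth costs, we prove that the worst-case number of rounds is of order $(\tau+\kappa\,\trel)\log(1/\epsilon)$, where $\tau$ is the maximal hitting time, $\trel$ is the relaxation time and $\kappa$ is the condition number. The upper and lower bounds match, chain by chain, with no logarithmic loss.
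\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When data are spread over a network and cannot be pooled, one economical way to process them is to let a single message, the token, wander from agent to agent. Only its holder computes, and each round costs one transmission. The price is that the data are visited in a strongly correlated order. This paper quantifies that price for dual coordinate ascent.

We have $n\geq2$ agents on a connected undirected graph, who wish to solve
\begin{equation}\label{prob:main}
\min_{x\in\reals^p}\ F(x)= f_0(x)+\sum_{i=1}^n f_i(x).
\end{equation}
The convex cost $f_i$ is private to agent $i$, and the $\mu$-strongly convex regularizer $f_0$ is public. We write $x^*$ for the minimizer.

Almeida and Xavier~\cite{ax} proposed StochaLM for this problem. Their main result~\cite[Theorem~4.6]{ax} says that all the agents' estimates converge to $x^*$ almost surely if the graph is complete, every $f_i$ is strongly convex with closed domain, and Slater's condition holds. They give no rate, and they leave other graphs open.

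\paragraph{Original contributions} Let $\tau$ be the maximal expected hitting time of the chain that moves the token.

We first treat all irreducible chains and all regularizers. Under Slater's condition, the squared error of every agent is almost surely $O(1/t)$ (Theorem~\ref{th:general}). This contains the main theorem of~\cite{ax}. For smooth $f_i$ the rate is linear, and $\tau$ enters the complexity additively (Theorem~\ref{th:generalsmooth}).

Our main results are sharp bounds for reversible chains and quadratic $f_0$. Every instance of~\eqref{prob:main}, on every connected graph, can be put in this form. Theorem~\ref{th:main} gives a finite-time bound that needs neither Slater's condition nor a dual solution. If a dual solution $g^*$ exists, the whole dual sequence converges, and the bound becomes
\begin{equation}\label{eq:headline}
\frac{\mu}{2}\,\E\|x^{(t)}-x^*\|^2\leq\frac1t\left(\frac{\|g^{(0)}-g^*\|_G^2}{\mu}+2\tau\Delta_0\right).
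\end{equation}
Here $\Delta_0$ is the initial dual gap and $G$ is the Green matrix of the chain. For every reversible chain, the first term is optimal up to an absolute constant (Theorem~\ref{th:lowernonsmooth}).

Let $\pi$ be the stationary distribution and $\trel$ the relaxation time. If each $f_i$ is $\kappa\mu\pi_i$-smooth, the worst-case number of rounds needed to reduce the expected gap by a factor $\epsilon$ is
\begin{equation}\label{eq:theta}
\Theta\big((\tau+\kappa\,\trel)\log(1/\epsilon)\big),
\end{equation}
with absolute constants, whenever $\tau\geq4$ and $\epsilon\leq1/2$ (Theorems~\ref{th:rates} and~\ref{th:lowersmooth}). We also settle the case of arbitrary smoothness constants, and find the exact leading constant of the asymptotic rate for ill-conditioned problems. The algorithm uses no smoothness constant, hitting time or spectral gap.

\paragraph{Document structure} Section~\ref{sec:algorithm} recalls the method, and Section~\ref{sec:related} places our results in the literature. Upper bounds are proved in Section~\ref{sec:convergence} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} says what remains open.

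\section{Algorithm}\label{sec:algorithm}

The method and its dual interpretation are from~\cite{ax}.

\subsection{Centralized StochaLM}

Each $i\in\{1,\ldots,n\}$ has an anchor $x_i^{(t)}$ and a slope $g_i^{(t)}\in\partial f_i(x_i^{(t)})$. We allow any such deterministic pair at $t=0$; the choice in~\cite{ax} is a minimizer of $f_i$ with slope zero. In round $t\geq1$, an index $j=j(t)$ is selected and one computes
\begin{equation}\label{eq:step}
x^{(t)}=\arg\min_x\ f_0(x)+f_j(x)+\sum_{i\neq j}\ip{g_i^{(t-1)}}{x}.
\end{equation}
The $j$-th anchor becomes $x^{(t)}$. The $j$-th slope becomes a vector such that
\begin{equation}\label{eq:slope}
g_j^{(t)}\in\partial f_j(x^{(t)}),\qquad -g_j^{(t)}-\sum_{i\neq j}g_i^{(t-1)}\in\partial f_0(x^{(t)}).
\end{equation}
The other pairs are kept. Ties in~\eqref{eq:slope} are broken by any fixed rule, so the state after round $t$ is a function of $j(1),\ldots,j(t)$. We write $\Ft$ for the sigma-algebra that these indices generate.

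\subsection{Distributed StochaLM}

Steps \eqref{eq:step} and \eqref{eq:slope} involve the other agents only through the sum of their slopes. The token therefore carries $\sum_i g_i^{(t)}$. In each round, its holder $j$ first performs the \emph{update} above. Then comes the \emph{move}, in which the token passes to agent $k$ with probability $P_{jk}$. Our proofs examine these two half-steps separately.

\subsection{Dual perspective}

For $g=(g_1,\ldots,g_n)\in\reals^{np}$, put $g_0=-\sum_{i=1}^ng_i$ and $x(g)=\nabla f_0^*(g_0)$. By~\eqref{eq:slope}, $x^{(t)}=x(g^{(t)})$ for $t\geq1$. We define $x^{(0)}$ by the same formula, and set $x_0^{(t)}=x^{(t)}$. For $i=0,\ldots,n$, let
\[
d_i(v)=f_i(x^*)+f_i^*(v)-\ip{v}{x^*}\geq0 .
\]
The \emph{dual gap} is
\[
\Delta(g)=\sum_{i=0}^nd_i(g_i)=F(x^*)+\sum_{i=0}^nf_i^*(g_i).
\]
We call $g$ a \emph{dual solution} if $\Delta(g)=0$, and write $\Delta_t=\Delta(g^{(t)})$. Conjugacy gives
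\begin{equation}\label{eq:sub}
x_i^{(t)}-x^*\in\partial d_i(g_i^{(t)}),\qquad i=0,\ldots,n.
\end{equation}
Since $x_0^{(t)}=x_{j(t)}^{(t)}$, round $t$ minimizes $\Delta$ exactly over block $j(t)$. Sums without limits run over $1,\ldots,n$.

\section{Related work}\label{sec:related}

\subsection{Centralized dual coordinate ascent}

Tseng~\cite{tseng} treats essentially cyclic orders. For quadratic $f_0$ the method is Dykstra's splitting, which is known to converge without a dual solution~\cite{bd,pang}, also for various non-cyclic orders~\cite{hd,pang}. That qualitative feature of Theorem~\ref{th:main} is thus to be expected; the finite-time bound is what we add. Rates of order $1/t$ with bounded dual iterates appear in~\cite{pang,hong}. The proof of Theorem~\ref{th:general} adapts the sweep-by-sweep argument of~\cite{hong} to sweeps of random length.

For independent uniform sampling, Shalev-Shwartz and Zhang~\cite{ssz} obtain, up to logarithms, the complexities $n+\kappa$ for smooth costs and $n+M^2/(\mu\epsilon)$ for Lipschitz costs. Independent uniform sampling has $\tau=n$ and $\trel=1$, so Theorem~\ref{th:rates} extends these bounds on the dual gap to all reversible chains. Our potential function generalizes the sum of a squared distance and an objective gap used for independent sampling in~\cite{luxiao}. We pass from summability to $o(1/t)$ as in~\cite{leewright}, and from supermartingales to convergence of the iterates as in~\cite{cp}. The quadratic in Theorem~\ref{th:lowersmooth} is a weighted form of the example that Sun and Ye~\cite{sunye} used for the cyclic order.

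\subsection{Distributed optimization}

The closest earlier rates are those of Sun, Sun, Xu and Yin~\cite{mcbcd}, who study Markov chain block coordinate descent and propose a token-based dual version. Their main rates concern gradient steps on a differentiable objective, and the $1/t$ rate assumes a bounded level set. Their constants involve products of the mixing time, $1/\min_i\pi_i$ and the Lipschitz constant of the full gradient. Here the dual may be nonsmooth with unbounded level sets, and the dependence on the chain is sharp.

Other token methods include the subgradient method of~\cite{johansson} and Walkman~\cite{walkman}. Hendrikx~\cite{hendrikx} derives dual token methods on the complete graph. On other graphs the token mixes between updates, which multiplies the communication cost by a mixing time. Even~\cite{even} and Powell and Lyu~\cite{powell} bound the complexity of variance-reduced methods through hitting times. Zhu, Heath and Mitra~\cite{zhu} prove high-probability linear rates for SAG and SAGA under Markov sampling, with an inflation factor that depends on the chain. These methods need a stepsize or surrogate fitted to the smoothness of the costs. Unlike the hitting-time bounds of~\cite{even,powell}, bound~\eqref{eq:theta} does not multiply the smoothness constant by $\tau$.

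Two of our tools are classical. Poisson equations are the usual way to handle Markovian noise~\cite{bmp}, and dual variables of gossip methods are often measured with the pseudo-inverse of a Laplacian~\cite{nids}. The step that, to our knowledge, is new is to count the token's error as part of its holder's dual variable. The resulting vector is unchanged by the nonlinear update, and the effect of a move on its energy can be computed exactly.

\section{Convergence results}\label{sec:convergence}

The first two assumptions are in force throughout.

\paragraph{Assumption 1} The sequence $j(t)$ is an irreducible, time-invariant Markov chain with transition matrix $P$, stationary distribution $\pi$ and any initial law. It may be periodic.

\paragraph{Assumption 2} The functions $f_0,\ldots,f_n:\reals^p\to\reals\cup\{+\infty\}$ are closed and convex, $f_0$ is $\mu$-strongly convex, and $\dom F\neq\emptyset$.

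\medskip
We always assume at least one of the next two. Either guarantees that~\eqref{eq:slope} has a solution, because $\partial(f_0+f_j)=\partial f_0+\partial f_j$ when the relative interiors of the two domains meet~\cite[Theorem~23.8]{rock}.

\paragraph{Assumption 3} (Slater's condition) The set $\bigcap_{i=0}^n\rint\dom f_i$ is nonempty.

\paragraph{Assumption 4} The chain is reversible, that is, $\pi_jP_{jk}=\pi_kP_{kj}$, and $f_0(x)=\frac\mu2\|x-a\|^2$ for some $a\in\reals^p$.

\medskip
Assumption~4 can always be arranged. The simple and Metropolis random walks on a connected graph are reversible. Since $f_0$ is public, each agent can add $\frac1n(f_0-\frac\mu2\|\cdot\|^2)$ to its own cost, leaving $\frac\mu2\|\cdot\|^2$ as the regularizer. A similar redistribution is used in~\cite{ax} to make all the $f_i$ strongly convex. Any further hypotheses on the $f_i$ then refer to the redistributed costs.

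We now collect standard facts about Markov chains~\cite[Chapters~2 and~3]{af}. Let $H_{ji}$ be the expected time to reach $i$ from $j$, with $H_{ii}=0$, and let $\tau=\max_{i,j}H_{ji}\geq1$. The Green matrix is
\[
G_{ji}=Z_{ji}/\pi_i,\qquad Z=(I-P+\mathbf{1}\pi^\top)^{-1}-\mathbf{1}\pi^\top .
\]
It satisfies
\begin{equation}\label{eq:poisson}
\sum_kP_{jk}G_{ki}-G_{ji}=1-\frac{\mathbf{1}_{i=j}}{\pi_j},\qquad H_{ji}=G_{ii}-G_{ji},
\end{equation}
and $G_{ii}=\sum_j\pi_jH_{ji}$. Hence $0\leq G_{ii}\leq\tau$, $|G_{ji}|\leq\tau$ and $|G_{ji}-G_{ki}|\leq\tau$. For $u\in\reals^{np}$ we write $(Gu)_j=\sum_iG_{ji}u_i$.

If the chain is reversible, $G$ is symmetric and positive semidefinite, with kernel spanned by $\pi$. Let $\trel=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$. Then
\begin{equation}\label{eq:trel}
\|u\|_G^2:=\sum_{i,j}G_{ji}\ip{u_j}{u_i}\leq\trel\sum_i\frac{\|u_i\|^2}{\pi_i},
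\end{equation}
with equality for some $u\neq0$ such that $\sum_iu_i=0$. When $\sum_iu_i=0$, the number $\|u\|_G^2$ is the energy of the electrical flow with sources $u_i$ in the network with conductances $\pi_jP_{jk}$.

Finally, the \emph{drift} of a function $V(g,j)$ is its expected change in a move,
\[
\mathcal{D}V(g,j)=\sum_kP_{jk}V(g,k)-V(g,j).
\]

Our first result reduces the primal errors to the dual gap. Put $S_0=0$, and let $S_k$ be the first round by which every agent has been selected since round $S_{k-1}$ ended.

\begin{theorem}\label{th:basic}
We have $\inf\Delta=0$ and
\begin{equation}\label{eq:basic}
\frac\mu2\|x^{(t)}-x^*\|^2\leq\Delta_t,\qquad
\delta_t:=\Delta_{t-1}-\Delta_t\geq\frac\mu2\|x^{(t)}-x^{(t-1)}\|^2 .
\end{equation}
Almost surely, there is a finite $B$ such that $S_k\leq Bk$ for all $k$ and
\begin{equation}\label{eq:anchors}
\max_{0\leq i\leq n}\ \frac\mu2\|x_i^{(t)}-x^*\|^2\leq\Delta_{\lfloor t/B\rfloor}\quad\text{for all }t\geq B.
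\end{equation}
\end{theorem}

\begin{proof}
Let $\psi$ be the infimal convolution of $f_0^*,\ldots,f_n^*$, so that $\psi^*=F$. Since $f_0^*$ is finite and $\psi(v)\geq\ip{v}{x^*}-F(x^*)$, the convex function $\psi$ is finite, hence continuous. Thus $\psi(0)=F^*(0)=-F(x^*)$, which means $\inf\Delta=0$.

Strong convexity of $f_0$ gives $d_0(g_0)\geq\frac\mu2\|x(g)-x^*\|^2$ and
\[
d_0(g_0^{(t-1)})\geq d_0(g_0^{(t)})+\ip{x^{(t)}-x^*}{g_0^{(t-1)}-g_0^{(t)}}+\frac\mu2\|x^{(t)}-x^{(t-1)}\|^2 .
\]
Add the subgradient inequality from~\eqref{eq:sub} for $i=j(t)$. The linear terms cancel, because the update preserves $g_0+g_{j(t)}$. This proves~\eqref{eq:basic}.

By irreducibility, the lengths $S_k-S_{k-1}$ have a common geometric tail bound, conditionally on the past. They are therefore dominated by i.i.d.\ variables with finite mean, and $B=\sup_{k\geq1}S_k/k$ is almost surely finite. For $k=\lfloor t/B\rfloor\geq1$ we have $t\geq S_k$. So each $x_i^{(t)}$ equals $x^{(s)}$ for some $s\geq S_{k-1}+1\geq k$, and~\eqref{eq:anchors} follows from~\eqref{eq:basic}.
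\end{proof}

We can already extend the main theorem of~\cite{ax} to every connected network.

\begin{theorem}\label{th:general}
Under Assumptions 1--3, almost surely, $\|x_i^{(t)}-x^*\|^2=O(1/t)$ for $i=0,\ldots,n$.
\end{theorem}

\begin{proof}
Let $\bar x$ be a Slater point, and let $J_i$ be the orthogonal projector onto the subspace parallel to the affine hull of $\dom f_i$. Each $f_i$ is bounded above on a relative neighbourhood of $\bar x$. So there are $r>0$ and $c$ such that $f_i^*(v)\geq\ip{v}{\bar x}+r\|J_iv\|-c$ for all $v$ and $i$. Summing over $i=0,\ldots,n$ shows that the linear map $Jg=(J_0g_0,\ldots,J_ng_n)$ is bounded on the set $\{\Delta\leq\Delta_0+1\}$.

For $\hat g$ in this set, \eqref{eq:sub} gives
\[
\Delta_t-\Delta(\hat g)\leq\sum_{i=0}^n\ip{x_i^{(t)}-x^*}{g_i^{(t)}-\hat g_i}.
\]
The vector $x_i^{(t)}-x^*$ lies in the range of $J_i$. We may thus replace $g^{(t)}-\hat g$ by the least-norm $w$ with $Jw=J(g^{(t)}-\hat g)$, which is bounded uniformly in $t$ and $\hat g$. The right side becomes $\sum_i\ip{x_i^{(t)}-x^{(t)}}{w_i}$. Letting $\Delta(\hat g)\to0$, we find a constant $K$ such that
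\[
\Delta_t\leq K\max_i\|x_i^{(t)}-x^{(t)}\|.
\]

Put $D_k=\Delta_{S_k}$ and $C=2K^2/\mu$. At round $S_k$, every anchor is an iterate $x^{(s)}$ with $S_{k-1}<s\leq S_k$. By~\eqref{eq:basic} and the Cauchy--Schwarz inequality,
\[
D_k^2\leq C(S_k-S_{k-1})(D_{k-1}-D_k).
\]
Take square roots, sum over $m<k\leq2m$, and apply Cauchy--Schwarz again. This yields $mD_{2m}\leq(CS_{2m}D_m)^{1/2}$, and so $(2mD_{2m})^2\leq8CB\,mD_m$. Hence $mD_m$ is bounded along powers of two, and by monotonicity along all $m$. Thus $\Delta_t\leq D_{\lfloor t/B\rfloor}=O(1/t)$, and~\eqref{eq:anchors} finishes the proof.
\end{proof}

Waiting for complete sweeps loses much of the information about the network. From now on we use the Green matrix instead. When each $f_i$, $i\geq1$, is $L_i$-smooth (real-valued with $L_i$-Lipschitz gradient, $L_i>0$), we put
\[
\kappa=\max_i\frac{L_i}{\mu\pi_i}.
\]
In this case Assumption~3 holds and $g_i^*=\nabla f_i(x^*)$ defines a dual solution. Moreover, $d_i$ is $1/L_i$-strongly convex, so
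\begin{equation}\label{eq:growth}
d_i(g_i)\geq\frac{\|g_i-g_i^*\|^2}{2L_i},\qquad i=1,\ldots,n.
\end{equation}

\begin{theorem}\label{th:generalsmooth}
Suppose that Assumptions 1 and 2 hold and that each $f_i$, $i\geq1$, is $L_i$-smooth. Let
\[
\zeta=\max\Big\{1,\ \max_j\sum_i\pi_i|G_{ji}|,\ \max_i\sum_j\pi_j|G_{ji}|\Big\}.
\]
Then $\E\Delta_t\leq2^{-\lfloor t/N\rfloor}\Delta_0$, where $N=\lceil30\tau+16\kappa\zeta^2\rceil$.
\end{theorem}

For an aperiodic chain, $Z=\sum_{s\geq0}(P^s-\mathbf{1}\pi^\top)$. So $\zeta$ is at most a constant times the larger of the mixing times of the chain and of its time reversal.

\begin{proof}
Write $u=g-g^*$, $y=x(g)-x^*$ and $d_i=d_i(g_i)$. Define
\[
\Phi(g,j)=\sum_iG_{ji}\big(\ip{y}{u_i}-d_i\big),\qquad A(g,j)=\sum_i|G_{ji}|d_i\leq\tau\Delta(g).
\]
By~\eqref{eq:growth} and Cauchy--Schwarz, $\|(Gu)_j\|^2\leq2\mu\kappa\zeta A(g,j)$. Consequently $|\Phi|\leq(2\sqrt{\kappa\zeta\tau}+\tau)\Delta\leq(\kappa\zeta+2\tau)\Delta$. Let $\Phi_t$ and $A_t$ be the values at $(g^{(t-1)},j(t))$.

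The update by $j=j(t)$ changes $\Phi$ by
\begin{multline*}
\ip{x^{(t)}-x^{(t-1)}}{(Gu^{(t-1)})_j}\\
+G_{jj}\Big(\ip{y^{(t)}}{g_j^{(t)}-g_j^{(t-1)}}-d_j(g_j^{(t)})+d_j(g_j^{(t-1)})\Big).
\end{multline*}
By~\eqref{eq:basic}, the first term is at most $2\sqrt{\kappa\zeta\delta_tA_t}\leq2\kappa\zeta^2\delta_t+A_t/(2\zeta)$. By~\eqref{eq:sub} for $i=0$, the inner product in the second term is at most $d_0(g_0^{(t-1)})-d_0(g_0^{(t)})$. So the second term is at most $\tau\delta_t$.

After the update, \eqref{eq:sub} gives $\ip{y}{u_0}\geq d_0$ and $\ip{y}{u_j}\geq d_j$. By~\eqref{eq:poisson},
\[
\mathcal{D}\Phi=-\ip{y}{u_0}-\sum_id_i-\frac{\ip{y}{u_j}-d_j}{\pi_j}\leq-\Delta_t .
\]
Therefore
\begin{equation}\label{eq:Phi}
\E[\Phi_{t+1}\mid\Ft]\leq\Phi_t-\Delta_t+(\tau+2\kappa\zeta^2)\delta_t+\frac{A_t}{2\zeta}.
\end{equation}

To absorb $A_t$, put $\zeta_i=\sum_l\pi_l|G_{li}|\leq\min\{\zeta,\tau\}$ and
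\[
\chi_{ji}=G_{ii}-\zeta_i+\sum_l\pi_l|G_{li}|(G_{jl}-G_{il}).
\]
Then $|\chi_{ji}|\leq2\zeta\tau$. By~\eqref{eq:poisson}, $\sum_kP_{jk}\chi_{ki}=\chi_{ji}+\zeta_i-|G_{ji}|$, and this vanishes for $i=j$. Let $\Psi_t=\sum_i\chi_{j(t)i}\,d_i(g_i^{(t-1)})$. Since round $t$ changes only block $j(t)$,
\begin{equation}\label{eq:Psi}
\E[\Psi_{t+1}\mid\Ft]\leq\Psi_t+\zeta\Delta_{t-1}-A_t .
\end{equation}

Add \eqref{eq:Psi}, divided by $2\zeta$, to \eqref{eq:Phi}, and sum over rounds. As $|\Phi_s+\Psi_s/(2\zeta)|\leq(\kappa\zeta+3\tau)\Delta_0$ and $\sum_{s\geq1}\delta_s\leq\Delta_0$, we obtain
\[
\sum_{s=1}^t\E\big[\Delta_s-\tfrac12\Delta_{s-1}\big]\leq(7\tau+4\kappa\zeta^2)\Delta_0 .
\]
Thus $t\,\E\Delta_t\leq\sum_{s=1}^t\E\Delta_s\leq(15\tau+8\kappa\zeta^2)\Delta_0$. The expected gap halves in $N$ rounds from any state, and the Markov property gives the claim.
\end{proof}

Under Assumption~4, the term that we just estimated by Cauchy--Schwarz can be accounted for exactly. Now $x(g)=a-\frac1\mu\sum_ig_i$ and $d_0(g_0)=\frac\mu2\|x(g)-x^*\|^2$. Fix any $\hat g$ with $\Delta(\hat g)<\infty$, and write
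\[
u=g-\hat g,\qquad y=x(g)-x^*,\qquad\hat y=x(\hat g)-x^*,\qquad d_i=d_i(g_i).
\]
Let $q(g,j)\in\reals^{np}$ have blocks $q_i=u_i+\mathbf{1}_{i=j}\,\mu y$. Our potential is
\begin{equation}\label{eq:W}
W(g,j)=\frac{\|q(g,j)\|_G^2}{2\mu}+\sum_i(\tau-G_{ji})d_i+(\tau-G_{jj})d_0 .
\end{equation}

\begin{theorem}\label{th:potential}
Under Assumptions 1, 2 and 4, an update by agent $j$ does not increase $W(\cdot,j)$. Moreover, whenever $\Delta(g)<\infty$,
\begin{gather}
0\leq W(g,j)\leq\frac{\|u\|_G^2}{\mu}+2\tau\Delta(g),\label{eq:Wbound}\\
\mathcal{D}W(g,j)=-\Delta(g)-d_0+\mu\ip{y}{\hat y}+\frac{d_j-\ip{y}{u_j}}{\pi_j}.\label{eq:drift}
\end{gather}
\end{theorem}

\begin{proof}
An update by $j$ preserves $g_j+\mu x(g)$ and every $g_i$ with $i\neq0,j$. It therefore preserves $q(g,j)$. The terms $d_j$ and $d_0$ have the same coefficient $\tau-G_{jj}\geq0$ in~\eqref{eq:W}, and their sum does not increase. This proves the first claim.

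The coefficients in~\eqref{eq:W} lie in $[0,2\tau]$, and $\|q\|_G^2/(2\mu)\leq\|u\|_G^2/\mu+2G_{jj}d_0$. Since $\tau+G_{jj}\leq2\tau$, we get~\eqref{eq:Wbound}.

A move from $j$ to $k$ transfers $\mu y$ from block $j$ of $q=q(g,j)$ to block $k$. As $G$ is symmetric, the first term of~\eqref{eq:W} changes by
\[
\ip{y}{(Gq)_k-(Gq)_j}+d_0\,(G_{kk}-2G_{kj}+G_{jj}).
\]
Put $c_j=\sum_kP_{jk}G_{kk}-G_{jj}$. By~\eqref{eq:poisson}, the average of this change over $k$ is
\[
\Big\langle y,\sum_iq_i-\frac{q_j}{\pi_j}\Big\rangle+d_0\Big(c_j-2+\frac2{\pi_j}\Big)
=\mu\ip{y}{\hat y}-\frac{\ip{y}{u_j}}{\pi_j}+(c_j-2)d_0 .
\]
Here we used $\sum_iq_i=\mu\hat y$ and $\ip{y}{q_j}=\ip{y}{u_j}+2d_0$. Again by~\eqref{eq:poisson}, the other terms of~\eqref{eq:W} have drift $-\sum_id_i+d_j/\pi_j-c_jd_0$. Adding the two expressions gives~\eqref{eq:drift}.
\end{proof}

We are ready for our main result.

\begin{theorem}\label{th:main}
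Suppose that Assumptions 1, 2 and 4 hold. For every $t\geq1$ and every $\hat g\in\reals^{np}$,
\begin{equation}\label{eq:main}
t\,\E\Delta_t\leq\sum_{s=1}^t\E\Delta_s\leq\frac{\|g^{(0)}-\hat g\|_G^2}{\mu}+2\tau\Delta_0+(t+\tau)\Delta(\hat g).
\end{equation}
In particular, $x_i^{(t)}\to x^*$ almost surely for $i=0,\ldots,n$. If a dual solution exists, then~\eqref{eq:headline} holds for every dual solution $g^*$. In that case, almost surely, $\|x_i^{(t)}-x^*\|^2=o(1/t)$ for all $i$, and $g^{(t)}$ converges to a dual solution.
\end{theorem}

\begin{proof}
We may assume $\Delta(\hat g)<\infty$. Let $W_t=W(g^{(t-1)},j(t))$. After the update by $j=j(t)$, \eqref{eq:sub} gives $d_j-\ip{y}{u_j}\leq d_j(\hat g_j)$. Also, $\mu\ip{y}{\hat y}\leq d_0+d_0(\hat g_0)$. Theorem~\ref{th:potential} then yields
\begin{equation}\label{eq:super}
\E[W_{t+1}\mid\Ft]\leq W_t-\Delta_t+d_0(\hat g_0)+\frac{d_{j(t)}(\hat g_{j(t)})}{\pi_{j(t)}} .
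\end{equation}
By~\eqref{eq:poisson}, for each $i$,
\[
\E\sum_{s=1}^t\frac{\mathbf{1}_{j(s)=i}}{\pi_i}=t+\E\big[G_{j(1)i}-G_{j(t+1)i}\big]\leq t+\tau .
\]
Summing~\eqref{eq:super}, and using~\eqref{eq:Wbound} and the monotonicity of $\Delta_t$, proves~\eqref{eq:main}.

It follows that $\lim_t\E\Delta_t\leq\inf\Delta=0$. By monotonicity, $\Delta_t\to0$ almost surely, and~\eqref{eq:anchors} gives $x_i^{(t)}\to x^*$.

Now let $\hat g=g^*$ be a dual solution. Then~\eqref{eq:main} and~\eqref{eq:basic} give~\eqref{eq:headline}. Also, $\sum_{t\geq1}\Delta_t$ has finite mean, so it is almost surely finite. A nonincreasing summable sequence is $o(1/t)$, and~\eqref{eq:anchors} transfers this rate to the anchors.

By~\eqref{eq:super}, $W_t$ is now a nonnegative supermartingale, so it converges almost surely. Since $\Delta_t\to0$, both $y^{(t)}$ and the last two terms of~\eqref{eq:W} tend to zero. Hence $\|g^{(t)}-g^*\|_G$ converges, while $\sum_i(g_i^{(t)}-g_i^*)=-\mu y^{(t)}\to0$. The expression $|u|=(\|u\|_G^2+\|\sum_iu_i\|^2)^{1/2}$ is a norm, because the kernel of $G$ is spanned by $\pi$. We have shown that $|g^{(t)}-g^*|$ converges almost surely.

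With probability one, this holds simultaneously for a countable dense set of dual solutions, and hence for all of them. On that event, $g^{(t)}$ is bounded and has an accumulation point $g^\infty$. By lower semicontinuity, $\Delta(g^\infty)=0$. So $|g^{(t)}-g^\infty|$ converges, and its limit must be zero.
\end{proof}

We close the section with the two standard classes of costs. For smoothness constants $L_1,\ldots,L_n$, define the \emph{network condition number}
\begin{equation}\label{eq:Lambda}
\Lambda=\max\left\{\frac{w^\top Gw}{\mu\sum_iw_i^2/L_i}\ :\ w\in\reals^n\setminus\{0\},\ \sum_iw_i=0\right\}.
\end{equation}
By~\eqref{eq:trel}, $\Lambda\leq\kappa\,\trel$, with equality when the $L_i$ are proportional to the $\pi_i$.

\begin{theorem}\label{th:rates}
Suppose that Assumptions 1, 2 and 4 hold.
\begin{enumerate}
\item[(a)] If each $f_i$, $i\geq1$, is $M\pi_i$-Lipschitz on $\reals^p$, then for all integers $k\geq0$ and $t\geq2\tau$,
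\[
\E\Delta_{k\lceil4\tau\rceil+t}\leq\frac{8M^2\trel}{\mu t}+2^{-k}\Delta_0 .
\]
\item[(b)] If each $f_i$, $i\geq1$, is $L_i$-smooth, then for every $\beta\in(0,\Lambda+\tau]$,
\[
\E\Delta_t\leq\frac{\Lambda+5\tau+\beta}{\beta}\left(1-\frac2{\Lambda+5\tau+\beta}\right)^t\Delta_0 .
\]
In particular, $\E\Delta_t\leq6\big(1-\frac1{\Lambda+3\tau}\big)^t\Delta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A dual solution $g^*$ exists by the subdifferential sum rule. All slopes of $f_i$ have norm at most $M\pi_i$, so~\eqref{eq:trel} gives $\|g^{(s)}-g^*\|_G^2/\mu\leq K:=4M^2\trel/\mu$ for all $s$. Restarting~\eqref{eq:main} at round $s$, we get $\E\Delta_{s+t}\leq(K+2\tau\E\Delta_s)/t$. With $m=\lceil4\tau\rceil$, induction gives $\E\Delta_{km}\leq2K/m+2^{-k}\Delta_0$. One more restart, at $s=km$, proves the claim.

(b) Take $\hat g=g^*$. Put $b_i=\|u_i\|^2/(2L_i)$ and $Q=d_0+\sum_ib_i$, so that $Q\leq\Delta$ by~\eqref{eq:growth}. Define
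\[
U(g,j)=W(g,j)+\sum_iH_{ji}b_i+\beta\Delta(g).
\]
Since $H_{jj}=0$, an update by $j$ does not increase $U(\cdot,j)$. After that update, \eqref{eq:sub} and the strong convexity of $d_j$ give $d_j-\ip{y}{u_j}\leq-b_j$. By~\eqref{eq:poisson}, the middle term of $U$ has drift $b_j/\pi_j-\sum_ib_i$. Together with~\eqref{eq:drift}, this shows that after each update
\begin{equation}\label{eq:Udrift}
\mathcal{D}U\leq-(\Delta+Q).
\end{equation}

To bound $U$, let $\nu_i=L_i/\sum_kL_k$ and split $q=q'+q''$, where
\[
q_i'=u_i+\nu_i\mu y,\qquad q_i''=(\mathbf{1}_{i=j}-\nu_i)\mu y .
\]
Since $\mu y=-\sum_iu_i$, we have $\sum_iq_i'=0$ and
\[
\sum_i\frac{\|q_i'\|^2}{L_i}=\sum_i\frac{\|u_i\|^2}{L_i}-\frac{\|\mu y\|^2}{\sum_iL_i}.
\]
Applying~\eqref{eq:Lambda} to each coordinate gives $\|q'\|_G^2/(2\mu)\leq\Lambda\sum_ib_i$. Next, let $e_1,\ldots,e_n$ be the standard basis of $\reals^n$. The vector $e_j-\nu$ is a convex combination of the $e_j-e_k$, and $\|e_j-e_k\|_G^2=H_{jk}+H_{kj}\leq2\tau$. So $\|q''\|_G^2/(2\mu)\leq2\tau d_0$. The triangle and Cauchy--Schwarz inequalities now give $\|q\|_G^2/(2\mu)\leq(\Lambda+2\tau)Q$.

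With $N=\Lambda+5\tau+\beta$, we conclude that
\[
\beta\Delta\leq U\leq(\Lambda+3\tau)Q+(2\tau+\beta)\Delta\leq\frac N2(\Delta+Q)\leq N\Delta .
\]
The third inequality is equivalent to $(\Lambda+\tau-\beta)(\Delta-Q)\geq0$. By~\eqref{eq:Udrift}, each round multiplies $\E U$ by at most $1-2/N$, which proves the bound. The last statement is the case $\beta=\Lambda+\tau$.
\end{proof}

\section{Worst-case results}\label{sec:lower}

We test the bounds against explicit instances rather than simulations. Throughout this section, $P$ is an arbitrary irreducible reversible chain. All instances use the initialization $g^{(0)}=0$ of~\cite{ax}.

Fix $\mu,L_1,\ldots,L_n>0$. Let $R(t)$ be the supremum of $\E\Delta_t/\Delta_0$ over all problems covered by Theorem~\ref{th:rates}(b), all initializations with $\Delta_0>0$, and all laws of $j(1)$.

\begin{theorem}\label{th:lowersmooth}
If $\tau>2$, then $R(t)\geq(1-2/\tau)^t$ for all $t\geq1$. If $\Lambda>1$, then $R(t)\geq(1-1/\Lambda)^{2t}$ for all $t\geq1$. Quadratic costs with $p=1$ suffice for both bounds.
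\end{theorem}

\begin{proof}
Since $G$ is positive semidefinite, $H_{ji}\leq2\max_kG_{kk}$. So $G_{ii}\geq\tau/2$ for some $i$. Let $\tilde P$ be $P$ with row and column $i$ deleted, and let $\lambda<1$ be its spectral radius. As $\tilde P$ is self-adjoint for the weights $\pi$,
\[
\frac\tau2\leq G_{ii}=\sum_{s\geq0}\sum_{j\neq i}\pi_j(\tilde P^s\mathbf{1})_j\leq\frac1{1-\lambda}.
\]
Draw $j(1)$ from a normalized nonnegative left eigenvector of $\tilde P$ for $\lambda$. The first $t$ rounds then miss $i$ with probability $\lambda^{t-1}$. Take $a=0$, $f_i(x)=\frac{L_i}2(x-1)^2$, and let the other private costs vanish. Then $\Delta_t=\Delta_0>0$ until $i$ is visited. This proves the first bound.

For the second, take $f_i(x)=\frac{L_i}2(x-c_i)^2$ for all $i$ and $a=-\sum_iL_ic_i/\mu$, so that $x^*=0$. The error $u=g-g^*$ starts at $u_i^{(0)}=L_ic_i$, which is arbitrary. We have $\Delta=\frac12[u,u]$ for the inner product
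\[
[u,v]=\sum_i\frac{u_iv_i}{L_i}+\frac1\mu\Big(\sum_iu_i\Big)\Big(\sum_iv_i\Big).
\]
The update by $j$ is the orthogonal projection $\Pi_j$ onto $\{u:[u,e_j]=0\}$.

Give the maps $m:\{1,\ldots,n\}\to\reals^n$ the inner product $\iip{m}{m'}=\sum_j\pi_j[m(j),m'(j)]$. On this space, $(Pm)(j)=\sum_kP_{jk}m(k)$ is self-adjoint, and $(\Pi m)(j)=\Pi_jm(j)$ is an orthogonal projection. Let $\rho$ be the largest eigenvalue of $\Pi P$ on the range of $\Pi$. We claim that $\rho\geq1-1/\Lambda$.

Let $w$ attain~\eqref{eq:Lambda} and put $\phi_i=w_i/L_i$, so that $[w,u]=\sum_i\phi_iu_i$. The optimality condition for $w$ says that $Gw-\mu\Lambda\phi$ is a constant vector. By~\eqref{eq:poisson},
\[
\phi_j-(P\phi)_j=\frac{w_j}{\mu\Lambda\pi_j}.
\]
Define $m(j)$ by requiring, for all $u\in\reals^n$,
\[
[m(j),u]=\sum_i(\phi_i-\phi_j)u_i+\frac1\Lambda\sum_iH_{ji}\phi_iu_i .
\]
Then $[m(j),e_j]=0$, so $m$ is in the range of $\Pi$. If $[u,e_j]=0$, then $\sum_iu_i=-\mu u_j/L_j$, and~\eqref{eq:poisson} gives
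\[
[(m-Pm)(j),u]=\frac{\phi_ju_j}{\Lambda\pi_j}+\frac1\Lambda\Big(\sum_i\phi_iu_i-\frac{\phi_ju_j}{\pi_j}\Big)=\frac{[w,u]}\Lambda .
\]
Take $u=m(j)$ and regard $w$ as a constant map. We get $\iip{m-Pm}{m}=\iip{m}{w}/\Lambda$. Since $\sum_iw_i=0$ and $\phi_iw_i\geq0$, the definition of $m$ shows that $\iip{m}{w}\geq[w,w]>0$. By Cauchy--Schwarz,
\[
\iip{m}{w}^2\leq\iip{m}{m}\,[w,w]\leq\iip{m}{m}\iip{m}{w}.
\]
Thus $\iip{m}{w}\leq\iip{m}{m}$. The Rayleigh quotient of $m$ is at least $1-1/\Lambda$, which proves the claim.

Let $m_0$ be an eigenvector for $\rho$. Start the chain one step early with $j(0)\sim\pi$, and choose the instance with $u^{(0)}=m_0(j(0))$. Put $m_t(j)=\E[u^{(t)}\mid j(t)=j]$. The Markov property and reversibility give $m_{t+1}=\Pi Pm_t$, so $m_t=\rho^tm_0$. By Jensen's inequality,
\[
\E\Delta_t\geq\tfrac12\iip{m_t}{m_t}=\rho^{2t}\,\E\Delta_0 .
\]
Conditioning on $j(0)$ shows that $\E\Delta_t\leq R(t)\,\E\Delta_0$, which completes the proof.
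\end{proof}

In the second family, $\Delta_t=\frac\mu2(x^{(t)}-x^*)^2+\sum_i\frac{L_i}2(x_i^{(t)}-x^*)^2$, so the lower bound applies directly to the primal errors.

Suppose $\tau\geq4$. Since $1-s\geq e^{-2s}$ on $[0,1/2]$, Theorems~\ref{th:rates} and~\ref{th:lowersmooth} give
\[
\exp\Big(-\frac{4t}{\max\{\tau,\Lambda\}}\Big)\leq R(t)\leq6\exp\Big(-\frac t{\Lambda+3\tau}\Big).
\]
The complexity is therefore $\Theta((\tau+\Lambda)\log(1/\epsilon))$ for $\epsilon\leq1/2$, and~\eqref{eq:theta} is the case $L_i=\kappa\mu\pi_i$. For the simple random walk and equal $L_i$, the factor $\tau+\Lambda$ has order $n+\kappa$ on regular expanders, $n\log n+n\kappa$ on the square two-dimensional torus, and $n^2(1+\kappa)$ on the ring. In particular, a sparse expander is as good as the complete graph, up to a constant.

Letting $\beta\to0$ in Theorem~\ref{th:rates}(b), we also get, for $\Lambda>1$,
\[
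\Big(1-\frac1\Lambda\Big)^2\leq\limsup_{t\to\infty}R(t)^{1/t}\leq1-\frac2{\Lambda+5\tau}.
\]
So the worst asymptotic rate is $1-(2+o(1))/\Lambda$ as $\Lambda/\tau\to\infty$.

Our last result shows that $\|\cdot\|_G$ is the right measure in~\eqref{eq:headline}, whatever the pattern of optimal slopes across the network.

\begin{theorem}\label{th:lowernonsmooth}
Fix $\mu>0$ and a nonzero $w\in\reals^{np}$ with $\sum_iw_i=0$, and let $j(1)\sim\pi$. For every $t\geq1$, there is a problem in $\reals^{p+1}$ that satisfies Assumptions 2 and 4 and for which
\[
\frac\mu2\,\E\|x^{(t)}-x^*\|^2\geq\frac{\|w\|_G^2}{8\mu(2t+\tau)} .
\]
As $t\to\infty$, these problems have $\Delta_0=O(1/t)$ and dual solutions $g_i^*=(w_i,O(t^{-1/2}))$. Hence the right side of~\eqref{eq:headline} exceeds the left side by a factor of at most $16+o(1)$.
\end{theorem}

\begin{proof}
Put $\sigma=\|w\|_G>0$ and $\phi=Gw$, and define $\eta>0$ by $\eta^2\sigma^2=1/(4t+2\tau)$. Let $f_i$ be the indicator of the line $C_i$ spanned by $(-\eta\phi_i,1)$, and let $a=(0,\eta\sigma^2/\mu)$. The vector $g_i^*=(w_i,\eta\ip{\phi_i}{w_i})$ is orthogonal to $C_i$, and $\sum_ig_i^*=\mu a$. So $x^*=0$, $g^*$ is a dual solution, and $\Delta_0=\frac\mu2\|a\|^2=O(1/t)$.

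Every slope of $f_i$ is orthogonal to $C_i$. By~\eqref{eq:step}, $x^{(s)}$ is then the projection of $x^{(s-1)}$ onto $C_{j(s)}$, starting from $x^{(0)}=a$. The sine of the angle between the lines spanned by $(v,1)$ and $(v',1)$ is at most $\|v-v'\|$. Each projection multiplies the squared norm by one minus the squared sine, so
\[
\frac{\|x^{(t)}\|^2}{\|a\|^2}\geq1-\eta^2\|\phi_{j(1)}\|^2-\eta^2\sum_{s=2}^t\|\phi_{j(s)}-\phi_{j(s-1)}\|^2 .
\]
By Cauchy--Schwarz, $\|\phi_j\|^2\leq G_{jj}\sigma^2\leq\tau\sigma^2$. By stationarity and~\eqref{eq:poisson},
\[
\E\|\phi_{j(s)}-\phi_{j(s-1)}\|^2=2\sum_j\pi_j\ip{\phi_j}{\phi_j-(P\phi)_j}=2\sum_j\ip{\phi_j}{w_j}=2\sigma^2 .
\]
Therefore $\E\|x^{(t)}\|^2\geq\|a\|^2/2=\sigma^2/(4\mu^2(2t+\tau))$. The right side of~\eqref{eq:headline} equals $(1+o(1))\sigma^2/(\mu t)$, which gives the last claim.
\end{proof}

The instance has to depend on $t$, because Theorem~\ref{th:main} gives $\E\Delta_t=o(1/t)$ on any fixed problem with a dual solution.

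\section{Conclusions}\label{sec:conclusions}

StochaLM converges on every connected network, and its local costs need not be strongly convex. For reversible chains and a quadratic regularizer, we determined its worst-case speed up to absolute constants. The hitting time is an additive cost, while the conditioning of the problem is multiplied by at most the relaxation time.

Our lower bounds concern StochaLM and do not rule out faster token methods, such as accelerated ones. If the chain is not reversible, or a non-quadratic regularizer is left undistributed, Theorems~\ref{th:general} and~\ref{th:generalsmooth} still apply, but we have not shown that they are sharp. In particular, we do not know whether $\kappa\zeta^2$ can be replaced by $\kappa\,\trel$ for reversible chains and every strongly convex $f_0$.

\end{document}
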